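# Trading Probability for "Small" Sets in Limit Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Vīksna's limit identification of total recursive functions up to null sets of a measure, and ask whether a lower probability of success can compensate for a change of measure. The *exchange rate* from $\mu$ to $\nu$ is the supremum of those $p$ for which every class identifiable up to $\mu$-null sets is identifiable with probability $p$ up to $\nu$-null sets.

For a wide family of measures $\nu$, including those given by finite, zero density and immune sets, we prove a zero–one law. The rate is 1 if every co-r.e. $\mu$-null set is $\nu$-null, and 0 otherwise. In general this law fails, because a measure can supply an oracle to the hypotheses. If $\mu$ is given by immune sets and $\nu$ is concentrated on a co-r.e. immune set, then the possible rates are exactly the numbers in $[0,1/2]\cup\{1\}$, and the rate is 1 precisely when $\nu$ decides the totality problem. We also construct two computable measures that tolerate different sets of errors and have the same identification power.

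## Introduction

A bounded number of errors can be traded for probability. A class identifiable with at most $a$ errors is exactly identifiable by a team of $a+1$ machines, and hence with probability $1/(a+1)$ (see [11, 8]). For infinite sets of errors, particular notions of smallness were compared by Royer [10], Smith and Velauthapillai [12], and Freivalds and Vīksna [4]. Probabilistic identification with errors of bounded density was studied in [14].

In [15] Vīksna proposed a common framework, in which the small sets are the null sets of a finitely additive, shift invariant measure. That paper varies the measure with the probability fixed, and then the probability with the measure fixed. We ask whether one of these resources can replace the other.

Even the deterministic case is not settled by [15]. The argument for Theorem 10 there separates two identification types when some *recursive* set is null for only one of the measures. Theorem 11 there gives equal types when the additional null sets are never the errors of a program. Sets of errors are co-r.e., so the cases in between remain. Cipriani, Ritter and San Mauro [3] have recently studied the order of tolerance relations for learning languages from text. Their learners are mostly non-effective, and are not probabilistic.

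We first show that for all the examples of [15], and for many other measures, no exchange is possible. A single additional set of errors outweighs any positive probability. This gives an exact criterion for inclusion of identification types. It also supplies a hypothesis for the comparison of measures that covers immune sets, as requested at the end of [15].

Then we turn to arbitrary measures. Almost all inputs, in the sense of a measure, may carry non-computable information, and a program can use this information to repair its errors. We determine which information is needed, and show that every rate up to $1/2$ occurs. The same mechanism shows that [15, Theorem 10] does not hold for all computable measures.

## Main Definitions and Notation

For recursion theory we follow [9]. We fix a Gödel numbering $\varphi$ and a pairing function $\langle\cdot,\cdot\rangle$. The set of total recursive functions is $\mathcal R$, and $f[s]$ is the string $f(0),\dots,f(s)$. By $\#g$ we denote a number of $g$; inside a construction of $g$ it is provided by the Recursion theorem. We put $Tot(n)=1$ if $\varphi_n$ is total, and $Tot(n)=0$ otherwise. An oracle for $Tot$ decides all $\Pi^0_2$ statements.

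The first two definitions are from [15].

**Definition 1.** A *measure* is a finitely additive function $\mu$ from an algebra of subsets of $\mathbf N$ to $[0,1]$, such that $\mu(\mathbf N)=1$ and $\mu(X+c)=\mu(X)$ for measurable $X$ and $c\in\mathbf N$. Subsets of sets of measure zero are called *null*. The measure is *computable* if some machine, reading the characteristic sequence of any set $X$, outputs a sequence of numbers that converges to $\mu(X)$ when $X$ is measurable and diverges otherwise.$\diamond$

We write $\mu\succ\nu$ if the $\nu$-null sets form a proper subfamily of the $\mu$-null sets. A measure is *concentrated* on $C$ if the complement $\bar C$ is null.

The null sets include all finite sets, do not include $\mathbf N$, and are closed under subsets, finite unions and shifts. Conversely, any such family determines a measure, with value 0 on its members and 1 on their complements.

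For $f\in\mathcal R$ let
$$Err(h,f)=\{x\mid \varphi_h(x)\uparrow \text{ or } \varphi_h(x)\ne f(x)\}.$$
The sets of this form are exactly the co-r.e. sets, and we call them *error sets*. A hypothesis $h$ is *$\mu$-correct* for $f$ if $Err(h,f)$ is $\mu$-null.

**Definition 2.** A class $A\subseteq\mathcal R$ belongs to $EX_p^{\mu0}$ if some probabilistic inductive inference machine, on every $f\in A$, converges with probability at least $p$ to a $\mu$-correct hypothesis. For deterministic machines we write $EX^{\mu0}$.$\diamond$

**Definition 3.** The *exchange rate* from $\mu$ to $\nu$ is
$$\rho(\mu,\nu)=\sup\{p\in(0,1]\mid EX^{\mu0}\subseteq EX_p^{\nu0}\},$$
where $\sup\emptyset=0$.$\diamond$

As in [15], a machine outputs a hypothesis on each finite string with probability 1. For a fixed machine and a finite set $H$, let $P(\sigma,H)$ be the probability that its hypothesis on $\sigma$ lies in $H$. This number is computable to any precision from $\sigma$ and $H$. Let $w_f(H)$ be the probability that the machine converges on $f$ to a member of $H$. Then
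$$\liminf_s P(f[s],H)\ge w_f(H). \tag{1}$$

For an error set $C$, let $\bar C_s$ be the part of $\bar C$ enumerated in $s$ steps. We use the following self-describing class, of the kind introduced in [2]:
$$A_C=\{f\in\mathcal R\mid \varphi_{f(0)}(x)=f(x)\text{ for all }x\notin C\}.$$
If $C$ is $\mu$-null, then $A_C\in EX^{\mu0}$.

We call a measure *immune* if it has no infinite recursive null set. One example is the measure whose null sets are the finite sets. Another is $\mu_{imm}$, whose null sets are the subsets of finite or immune error sets. These are closed under unions: if a recursive set $R$ lies in $C_1\cup C_2$, then $R-C_1$ is an r.e. subset of $C_2$, so it is finite, and then so is $R$.

## Exchange Rates for Tame Measures

We need an effective way to certify that a set is not null. The following notion is related to Laflamme's diagonalization of filters by families of finite sets [6].

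**Definition 4.** A *test* is an r.e. set $\mathcal T$ of pairs $(n,F)$, where $F\subseteq[n,\infty)$ is a finite set given explicitly. A set $X$ *passes* $\mathcal T$ if for infinitely many $n$ there is $(n,F)\in\mathcal T$ with $F\subseteq X$. Otherwise $X$ *fails* $\mathcal T$.

A measure is *tame* if for every non-null error set $C$ there is a test such that

1. $C-N$ passes it for every null error set $N$, and
2. every recursive null set fails it.$\diamond$

Passing a test is preserved under supersets and finite changes. Note that tameness requires no uniformity in $C$.

**Proposition 5.** *A measure is tame if it is immune, or if there is a family of tests such that the null sets are exactly the sets that fail all of them.*$\diamond$

*Proof.* For an immune measure use the test $\{(n,\{n\})\mid n\in\mathbf N\}$, which is passed exactly by the infinite sets.

The second case is a version of the known fact that an $F_{\sigma\delta}$ ideal contains no copy of $\mathrm{Fin}\times\mathrm{Fin}$ (see [13, 5]). List the tests of the family as $\mathcal T_0,\mathcal T_1,\dots$. Let $C$ be an error set, and suppose that for each $m$ there is a null error set $N_m$ such that $C-N_m$ fails $\mathcal T_m$. It suffices to show that $C$ is null. We may assume $N_0\subseteq N_1\subseteq\cdots$. Any subset of $C$ that meets each $N_m$ finitely fails all the tests, and so is null.

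We claim that, for all $k$ and $m$, the set $N_k\cup(C-N_l)$ fails $\mathcal T_m$ when $l$ is large. Otherwise for every $l$ we can choose $(n_l,F_l)\in\mathcal T_m$ with $n_l\ge l$ and $F_l\subseteq N_k\cup(C-N_l)$. The set $Y=\bigcup_l(F_l-N_k)\subseteq C$ meets each $N_j$ finitely, so it is null. But then the null set $N_k\cup Y$ passes $\mathcal T_m$, a contradiction.

Now choose $k_0<k_1<\cdots$ so that $N_{k_j}\cup(C-N_{k_{j+1}})$ fails $\mathcal T_0,\dots,\mathcal T_j$. Removing from $C$ all the differences $N_{k_{j+1}}-N_{k_j}$ with even $j$ leaves a set that fails every test. The same holds for odd $j$. These two null sets cover $C$.$\diamond$

For example, the sets of density zero are those that fail, for every rational $\varepsilon>0$, the test
$$\{(n,F)\mid F\subseteq[n,2n),\ |F|\ge\varepsilon n\}.$$
Allowing any interval of length $n$ inside $[n,\infty)$ gives the sets of Banach density zero. Thus finite, zero density, immune and hyperimmune sets of errors all correspond to tame measures.

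The next lemma is our main diagonalization. It does not mention measures, and we will use it again for measures that are not tame.

**Lemma 6.** *Let $C$ be an error set, $\mathcal T$ a test, $M$ a probabilistic machine and $\eta>0$. Say that $h$ is defeated on $f$ if either $C\cap\operatorname{dom}\varphi_h$ fails $\mathcal T$, or some recursive subset of $Err(h,f)$ passes $\mathcal T$. Then there is $f\in A_C$ on which $M$ converges to an undefeated hypothesis with probability at most $\eta$.*$\diamond$

*Proof.* We may take $\eta$ rational. By approximating $P$ we obtain a decidable relation "$H$ is *light* on $\sigma$", such that $P(\sigma,H)<\eta$ when it holds and $P(\sigma,H)>\eta/3$ when it does not. Let $K_0,K_1,\dots$ be an effective list containing each finite set infinitely often.

We construct a partial recursive function $g$ and a string $\sigma$, which after Step $s$ has positions $0,\dots,s$. We also keep a list of *entries* $(H,b)$, where $H$ is a finite set and $b$ is the step at which the entry was created.

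<u>*Step* 0.</u>
Put $\sigma(0)=g(0)=\#g$. The list is empty.

<u>*Step* $s$, $s>0$.</u>
Call an entry $(H,b)$ *light* if $H$ is light on $\sigma$. Call it *answered* if, within $s$ steps of the relevant computations, we find $h\in H$ and $(n,F)\in\mathcal T$ such that
$$n\ge b,\qquad F\subseteq[0,s)-\bar C_s,\qquad F\subseteq\operatorname{dom}\varphi_h.$$

1. If some entry is light or answered, take the first such entry. If it is not light, reset $\sigma(x)=\varphi_h(x)+1$ for all $x\in F$. In either case delete this entry and all later ones.
2. Otherwise append an entry $(H,s)$. If this position of the list has been filled $m$ times before, then $H$ is $K_m$ with all members of the sets in earlier entries removed.

Finally put $\sigma(s)=0$, and put $g(x)=\sigma(x)$ for all $x\le s$ in $\bar C_s$.

<u>*End.*</u>

A value of $\sigma$ never changes after it has been copied to $g$. The sets in the list are disjoint, and an entry is appended only when none of them is light. Hence the length of the list never exceeds $3/\eta+1$.

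The entries that are never deleted form an initial segment of the list, say of length $k$. After they have been created, position $k+1$ is filled and emptied infinitely often. Whenever it is emptied, the resulting string $\sigma$ is final. Indeed, the permanent entries never act, and future entries change only later positions. These strings therefore define a recursive function $f$, and $f\in A_C$.

Every member $h$ of a permanent entry is defeated. For if $C\cap\operatorname{dom}\varphi_h$ passed $\mathcal T$, that entry would eventually be answered and deleted.

Suppose that the lemma fails for $f$. Then some finite set $H$ of undefeated hypotheses has $w_f(H)>\eta$. It is disjoint from the permanent entries, so it occupies position $k+1$ infinitely often. When it is deleted as light, the current string is an initial segment of $f$. By (1) this happens only finitely often.

So $H$ is deleted as answered infinitely often, and some $h\in H$ is used infinitely often. The corresponding sets $F$ lie in $Err(h,f)$. They are produced effectively, above increasing bounds $b$, so their union is recursive and passes $\mathcal T$. Thus $h$ is defeated, a contradiction.$\diamond$

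We can now prove the zero–one law. Nothing is assumed about $\mu$.

**Theorem 7.** *Let $\nu$ be a tame measure and $\mu$ an arbitrary measure. If every $\mu$-null error set is $\nu$-null, then $EX^{\mu0}\subseteq EX^{\nu0}$ and $EX_p^{\mu0}\subseteq EX_p^{\nu0}$ for all $p$. Otherwise $\rho(\mu,\nu)=0$.*$\diamond$

*Proof.* In the first case every $\mu$-correct hypothesis is $\nu$-correct.

In the second case let $C$ be an error set that is $\mu$-null but not $\nu$-null, and take the test given by Definition 4. Suppose $h$ is $\nu$-correct for $f$. Then $C\cap\operatorname{dom}\varphi_h$ contains $C-Err(h,f)$ and passes the test, while all recursive subsets of $Err(h,f)$ fail it. So $h$ is undefeated. By Lemma 6, $A_C\notin EX_p^{\nu0}$ for every $p>0$, although $A_C\in EX^{\mu0}$.$\diamond$

In particular, for any fixed $p$, two tame measures give the same identification type if and only if they have the same null error sets.

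## Exchange Rates for Arbitrary Measures

We first show that a rate above $1/2$ forces a measure to carry information about $Tot$.

**Definition 8.** A measure $\nu$ *decides totality on* $C$ if there is a partial recursive function $\theta$ such that, for each $n$, we have $\theta(n,x)=Tot(n)$ for all $x\in C$ outside a $\nu$-null set.$\diamond$

**Theorem 9.** *If $\rho(\mu,\nu)>1/2$, then $\nu$ decides totality on every $\mu$-null error set.*$\diamond$

*Proof.* Let $C$ be such a set. Let $M$ identify $A_C$ up to $\nu$-null sets with probability $p>1/2$, and fix a rational $\gamma\in(1/2,p)$. Choose a decidable relation "$H$ is *weak* on $\sigma$", such that $P(\sigma,H)<\gamma$ when it holds and $P(\sigma,H)>1/2$ when it does not. Fix an effective list of *items* containing infinitely often each pair $(i,H)$ with $i\in\{1,2,3\}$ and $H$ finite.

Given $n$, we can effectively mark some steps as *active*, so that there are infinitely many active steps exactly when $\varphi_n$ is total. Uniformly in $n$, we construct three functions $g_i$ and three strings $\sigma^i$.

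<u>*Step* 0.</u>
Put $\sigma^i(0)=g_i(0)=\#g_i$ for $i=1,2,3$.

<u>*Step* $s$, $s>0$.</u>
Put $\sigma^i(s)=0$, and let $\tau^i_s$ denote the string $\sigma^i$ at this moment.

If $s$ is active, let $s'$ be the previous active step, or 0 if there is none, and do the following.

1. Among the first $s$ items, look for the first unserved $(i,H)$ such that $H$ is weak on $\tau^i_u$ for some $u\in(s',s]$. If it exists, mark it served and *protect* $\sigma^i$ at this step.
2. In each unprotected string, change the values at all positions in $(s',s]-\bar C_s$ to 1.

In all cases, finish by putting $g_i(x)=\sigma^i(x)$ for all $x\le s$ in $\bar C_s$.

<u>*End.*</u>

Let $f_i$ be the limit of $\sigma^i$. If $\varphi_n$ is total, the strings obtained at active steps are final. Otherwise each $f_i$ is eventually zero. In both cases $f_i\in A_C$. At most one string is protected at a time. Hence, for all but finitely many $x\in C$, at least two of the values $f_i(x)$ equal $Tot(n)$.

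Choose a finite set $H_i$ of hypotheses that are $\nu$-correct for $f_i$, with $w_{f_i}(H_i)>\gamma$. We claim that $H_i$ is weak on $\tau^i_u$ for only finitely many $u$.

If there are finitely many active steps, then $\tau_u^i=f_i[u]$ for large $u$, and (1) applies. Suppose that there are infinitely many, and that the claim fails. Then every item equal to $(i,H_i)$ is eventually served, because each earlier item is served at most once. Each such service produces a new initial segment of $f_i$ on which $H_i$ is weak. This contradicts (1).

To compute $\theta(n,x)$, search for each $i$ for a value $y_i$ and a finite set $H$ such that $P(\tau^i_x,H)>1/2$ and $\varphi_h(x)=y_i$ for all $h\in H$. At most one value $y_i$ is possible. Output a value found for two different $i$.

By the claim, $y_i=f_i(x)$ for all large $x$ outside the $\nu$-null set $\bigcup_{h\in H_i}Err(h,f_i)$. So $\theta$ is as required.$\diamond$

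For immune $\mu$ there is a converse in the extreme situation, where $\mu$ tolerates errors on the whole set on which $\nu$ is concentrated.

**Theorem 10.** *Let $\mu$ be immune, and let $\nu$ be concentrated on a $\mu$-null error set $C$. Then the following are equivalent:*

1. $\rho(\mu,\nu)>1/2$;
2. *$\nu$ decides totality on $C$;*
3. $EX^{\mu0}\subseteq EX^{\nu0}$.

*In particular, $\rho(\mu,\nu)\in[0,1/2]\cup\{1\}$.*$\diamond$

*Proof.* By Theorem 9 it remains to derive 3 from 2. Given $e$, use the oracle $Tot$ to search for a pair $(i,d)$ such that $\varphi_i$ is total and agrees with $\varphi_e$ at every $x\ge d$ where $\varphi_e$ is defined.

Let $e$ be $\mu$-correct for $f$. The set where $\varphi_e$ is defined and differs from $f$ is r.e. and $\mu$-null, hence finite. So the search halts. For the pair found, $\{x\mid\varphi_i(x)\ne f(x)\}$ is a recursive subset of $Err(e,f)\cup[0,d)$, and is also finite.

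Let $e'$ be the program which, on input $x$, performs this search with $\theta(\cdot,x)$ in place of the oracle and outputs $\varphi_i(x)$. The true search asks finitely many questions, and $\bar C$ is $\nu$-null. Hence $e'$ reproduces the true search outside a $\nu$-null set, and is $\nu$-correct for $f$. It remains to replace each hypothesis $e$ by $e'$.$\diamond$

For our examples we attach information to long intervals of inputs, so that it survives shifts. Let
$$B_t=[2^t,2^{t+1}),\qquad B_{t,d}=[2^t+d,\,2^{t+1}-d).$$
For fixed $t$, the set $B_{t,d}$ is empty when $d$ is large.

Fix an effective list of all finitely supported functions $\mathbf N\to\mathbf N$. The *label* $\lambda_t$ is the $j$-th of them, where $2^j$ is the largest power of 2 dividing $t+1$. Thus each label is carried by an infinite arithmetic progression.

Post's construction of a simple set (see [9]), with the $e$-th witness chosen above $2^{e+1}$, gives an immune error set $D$ whose complement has at most $\log_2m$ elements below each $m\ge1$. Call a set *large* if it has more than $\log_2m$ elements below some $m\ge1$. Every large set meets $D$. Each label is carried by infinitely many $t\notin D$, and by a set of $t\in D$ of positive density. Put
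$$Q=\bigcup_{t\in D}B_t.$$
This is again an immune error set.

We now show that all the values permitted by Theorem 10 occur, including the non-computable ones.

**Theorem 11.** *For every $p\in[0,1/2]\cup\{1\}$ there is a measure $\nu$ concentrated on $Q$ such that $\rho(\mu_{imm},\nu)=p$.*$\diamond$

*Proof.* Any sequence of infinite sets $D\supseteq G_0\supseteq G_1\supseteq\cdots$ determines a measure concentrated on $Q$. Its null sets are those $X$ for which there is $l$ such that $X\cap B_{t,l}=\emptyset$ for all $t\in G_l$.

For $p=1$ take $G_l=\{t\in D\mid\lambda_t(n)=Tot(n)\text{ for }n<l\}$. Theorem 10 applies, with $\theta(n,x)=\lambda_t(n)$ for $x\in B_t$.

Now let $p\le1/2$. Let $\kappa(e)$ be a number of some $f\in\mathcal R$ for which $e$ is $\mu_{imm}$-correct, or 0 if there is no such $f$. Any two such functions differ finitely. Partition $\mathbf N$ into consecutive intervals $L_e$ of sizes $s_e=2^{e+1}$, and put $r_e=\max(1,\lceil ps_e\rceil)\le s_e/2$.

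For a sequence $S=(S_e)$ with $S_e\subseteq L_e$, let $\nu_S$ be the measure determined by
$$G_l^S=\{t\in D\mid\lambda_t(j)=\kappa(e)\text{ for all }e<l,\ j\in S_e\}.$$
Choose the sets $S_e$ independently and uniformly among the $r_e$-element subsets of $L_e$. We prove that $\rho(\mu_{imm},\nu_S)=p$ almost surely.

*The rate is at least $p$.* Simulate a deterministic machine for $EX^{\mu_{imm}0}$. When a hypothesis $e$ first appears, choose $j_e\in L_e$ uniformly at random. Always replace $e$ by the program which, on $x\in B_t$, runs program number $\lambda_t(j_e)$ on $x$. If $e$ is the final hypothesis and $j_e\in S_e$, the new program is $\nu_S$-correct. This has probability $r_e/s_e\ge p$.

*The rate is at most $p$.* Fix a machine $M$ and a rational $q\in(p,1]$. Let $\mathcal E$ be the Borel event that $M$ identifies $A_Q$ with probability $q$ up to $\nu_S$-null sets. There are countably many pairs $(M,q)$, so it suffices to show $\Pr(\mathcal E)=0$.

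Take rationals $a>p$ and $\eta>0$ with $a+\eta<q$. Let $k$ be any number such that $r_e\le as_e$ for all $e\ge k$. We will show that
$$\Pr(\mathcal E\mid S_0,\dots,S_{k-1})\le(a+\eta)/q<1. \tag{2}$$
By Lévy's zero–one law the left side converges almost surely to the indicator of $\mathcal E$ as $k\to\infty$. So (2) implies $\Pr(\mathcal E)=0$.

Fix $S_0,\dots,S_{k-1}$. Enlarging the remaining sets $S_e$ only adds null sets. In proving (2) we may therefore assume that they are uniform of the computable sizes $r'_e=\min(\lfloor as_e\rfloor,s_e/2)\ge r_e$.

For $n>k$, an *$n$-pattern* is a possible value $\pi=(\pi_k,\dots,\pi_{n-1})$ of $(S_k,\dots,S_{n-1})$. Two patterns are *opposite* if they are disjoint in every coordinate. We need the following property.

$(*)$ If a set of $n$-patterns has probability greater than $a$, then the patterns opposite to at least one of its members have probability at least $1-a$.

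This is the usual spectral bound for graph products (compare [1]). The disjointness graph on the $r$-subsets of an $s$-set, $s\ge2r$, has eigenvalues $(-1)^i\binom{s-r-i}{r-i}$ for $0\le i\le r$, where $i=0$ corresponds to the constants [7]. So its averaging operator has norm $r/(s-r)$ on functions of mean zero. The tensor product of our operators thus has norm at most $a/(1-a)$ on such functions. If two sets of patterns, of probabilities $\alpha$ and $\beta$, have no opposite pair between them, it follows that
$$\alpha\beta\le\frac a{1-a}\sqrt{\alpha(1-\alpha)\beta(1-\beta)}.$$
This is impossible when both $\alpha$ and $\beta$ exceed $a$, which proves $(*)$.

Next we define a test. Let $\pi$ be an $n$-pattern and $u:\{k,\dots,n-1\}\to\{0,\dots,n\}$. Say that $t$ *fits* $(\pi,u)$ if $\lambda_t$ equals $\kappa(e)$ on $S_e$ for $e<k$, and equals $u(e)$ on $\pi_e$ for $k\le e<n$. A finite set $F$ *hits* $(\pi,u)$ if the fitting $t$ with $F\cap B_{t,n}\ne\emptyset$ form a large set.

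Put $(n,F)$ into $\mathcal T$ if $n>k$, $F\subseteq[n,\infty)$, and for every $u$ the set $F$ hits $(\pi,u)$ with probability at least $1-a$ over $\pi$. Only finitely many values of $\kappa$ are used, so $\mathcal T$ is recursive.

Apply Lemma 6 to $Q,\mathcal T,M,\eta$, obtaining $f\in A_Q$. Let $R_h$ be the event that $h$ is $\nu_S$-correct for $f$. We claim that $\Pr(R_h)\le a$ for every defeated $h$. There are two kinds of defeat to consider.

First we show that if $\Pr(R_h)>a$, then $Q\cap\operatorname{dom}\varphi_h$ passes $\mathcal T$. Fix $n>k$ and $u$, and let $\pi$ be opposite to the $n$-pattern of some $S\in R_h$. For some $l\ge n$, the function $\varphi_h$ is defined on $B_{t,l}$ for all $t\in G_l^S$. By disjointness there is a label equal to $\kappa(e)$ on $S_e$ for $e<l$, and to $u(e)$ on $\pi_e$ for $k\le e<n$. The $t\in D$ with this label have positive density. Taking one point from $B_{t,l}$ for sufficiently many of them gives a finite subset of $Q\cap\operatorname{dom}\varphi_h$ that hits $(\pi,u)$. Let $F$ be the union of these subsets over all such $\pi$ and all $u$. Then $(n,F)\in\mathcal T$ by $(*)$, as required.

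Second, suppose that $Err(h,f)$ passes $\mathcal T$. For each $n$ use $u(e)=\min(\kappa(e),n)$. If infinitely many events each have probability at least $1-a$, then with probability at least $1-a$ infinitely many of them occur. Since large sets meet $D$, the following holds with probability at least $1-a$: for infinitely many $n$, the set $Err(h,f)$ meets $B_{t,n}$ for some $t\in D$ that fits the $n$-pattern of $S$ with this $u$. For fixed $l$ and large $n$, such a $t$ belongs to $G^S_l$. So $Err(h,f)$ is not $\nu_S$-null, and $\Pr(R_h)\le a$.

This proves the claim. The expectation over $S$ of the success probability of $M$ on $f$ is therefore at most $a+\eta$. Markov's inequality gives (2).$\diamond$

Finally, we show that tameness cannot be replaced by computability in Theorem 7, even when one measure extends the other.

**Theorem 12.** *There are computable measures $\mu\succ\nu$ such that the error set $Q$ is $\mu$-null and not $\nu$-null, but $EX^{\mu0}=EX^{\nu0}$ and $EX_p^{\mu0}=EX_p^{\nu0}$ for all $p$.*$\diamond$

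*Proof.* Let $E_k=\{t\mid\lambda_t(n)=Tot(n)\text{ for }n<k\}$. Each $E_k$ is recursive. Put $D_0=\bar D$ and $D_1=D$.

Partition $\mathbf N$ effectively into intervals $J_n$ of length at least 7 with the following property. For each binary string of length $n$, the interval $J_n$ contains at least two $t\in D_0$ and at least one $t\in D_1$ whose labels begin with that string. The former are found by enumerating $D_0$. For the latter it suffices to include a large set of numbers with such labels.

We construct sets $T_i\subseteq D_i$, recursive in $Tot$, with
$$|T_0\cap J_{\langle m,l\rangle}|=1+Tot(m),\qquad |T_1\cap J_n|=1.$$
Let $Y_0,Y_1,\dots$ be an effective list containing each error set infinitely often. For each $i$ separately, treat $n=0,1,\dots$ in turn. Take the least unserved $k\le n$, if any, for which $J_n\cap D_i\cap E_k\cap Y_k\neq\emptyset$. Put one point of this intersection into $T_i$ and mark $k$ served. Then complete $T_i\cap J_n$ to the required size from $J_n\cap D_i\cap E_n$.

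Each difference $T_i-E_k$ is finite. If an error set $Y$ meets every $D_i\cap E_k$ infinitely, then every $k$ with $Y_k=Y$ is served, so $Y\cap T_i$ is infinite.

*The measures.* Let $T$ be $T_0$ or $T_0\cup T_1$. Call $X$ measurable if there are $d$ and $U\in\{\emptyset,T,\bar T,\mathbf N\}$ such that $X$ contains $B_{t,d}$ for $t\in U$ and is disjoint from $B_{t,d}$ for $t\notin U$. The set $U$ is unique, respects Boolean operations, and is unchanged by shifts of $X$. Give $X$ measure 1 if $U\in\{T,\mathbf N\}$, and 0 otherwise. A set is null exactly when, for some $d$, it misses $B_{t,d}$ for all $t\in T$. Finitely many exceptional $t$ can be removed by increasing $d$.

Let $\mu$ correspond to $T_0$, and $\nu$ to $T_0\cup T_1$. Then $Q$ is $\mu$-null and not $\nu$-null, and $\mu\succ\nu$.

*Equality of the types.* It suffices to transform $\mu$-correct hypotheses effectively into $\nu$-correct ones. Given $e$, call $(i,k)$ *good* if $\varphi_i$ is total and $\varphi_e(x)=\varphi_i(x)$ for all $x\in B_{t,k}$ with $t\in D_0\cap E_k$. With the oracle $Tot$ we can find a program for $E_k$ and then decide this $\Pi^0_2$ condition.

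Let $e$ be $\mu$-correct for $f$. For some $d$, the error set $\{t\mid Err(e,f)\cap B_{t,d}\ne\emptyset\}$ misses $T_0$. So it meets some $D_0\cap E_k$ finitely, and $(\#f,k)$ is good for all large $k$.

Let $(i,k')$ be any good pair. For large $k$, the $t\in E_k$ such that $\varphi_i$ and $f$ differ on $B_{t,k}$ form a recursive subset of $D$, and hence a finite set. Thus $i$ is $\nu$-correct for $f$.

The new program, on $x\in B_t$, searches for a good pair using $\lambda_t$ as the oracle and outputs $\varphi_i(x)$. The true search asks finitely many questions, so the program reproduces it for all but finitely many $t\in T_0\cup T_1$. It is therefore $\nu$-correct.

*Computability.* We first show that measurability of $X$ is a $\Pi^0_3$ condition. Let $U_X=\{t\ge1\mid 3\cdot2^{t-1}\in X\}$. Then $X$ is measurable exactly when

1. for some $d$, membership in $X$ is constant on each $B_{t,d}$, and
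2. $U_X$ differs finitely from one of $\emptyset,T,\bar T,\mathbf N$.

Condition 1, finiteness and cofiniteness are $\Sigma^0_2$. By complementation it remains to express that a set $U$ differs finitely from $T$.

Let $c=1$ for $\mu$ and $c=2$ for $\nu$. Call $b$ *suitable* if, for every $m$, the numbers $|U\cap J_{\langle m,l\rangle}|-c$ with $\langle m,l\rangle\ge b$ have a common value $Z_b(m)\in\{0,1\}$. This condition is $\Pi^0_1$, and $Z_b$ is computable from $U$ and $b$. Now $U$ differs finitely from $T$ exactly when some $b$ is suitable and, for every suitable $b$,

- $Z_b=Tot$, and
- the algorithm for $T$, run with oracle $Z_b$, gives only finitely many answers that disagree with $U$.

The first condition is $\Pi^0_2$ in $Z_b$. Indeed, $Tot$ is recursively isomorphic to the complement of $\emptyset''$, the set $\emptyset'$ is obtained from it by a fixed reduction, and "$Z$ is the jump of $Y$" is a $\Pi^0_2$ relation. The second condition is $\Sigma^0_2$. So the whole condition is $\Pi^0_3$.

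Consequently there is a recursive relation $V$ such that $X$ is measurable exactly when, for each $j$, the relation $V(j,n,X)$ holds for only finitely many $n$. Put $u_n=2^{-j}$ for the least $j\le n$ with $V(j,n,X)$, and $u_n=0$ if there is none. Then $u_n\to0$ exactly when $X$ is measurable.

Put $v_n=1$ if $|U_X\cap J_n|\in\{1,2,3,|J_n|\}$, and $v_n=0$ otherwise. For measurable $X$, the number $v_n$ is eventually the measure of $X$. Hence the sequence $v_0,v_0+u_0,v_1,v_1+u_1,\dots$ satisfies Definition 1.$\diamond$

Theorem 12 contradicts [15, Theorem 10]. The proof given there relies on [15, Proposition 7], stated without proof, which asserts that computable measures $\mu\succ\nu$ are distinguished by a recursive null set. Our two measures have the same recursive null sets. Theorem 7 can serve as a replacement.

## Conclusions

For tame measures the identification type determines exactly which sets of errors are tolerated, and no positive probability makes up for a missing one. For arbitrary measures an exchange is possible, because inputs can carry information for the hypotheses. When $\mu$ is immune and $\nu$ is concentrated on a $\mu$-null error set, the possible rates are exactly $[0,1/2]\cup\{1\}$.

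We have not determined the set of rates over all pairs of measures. Probability above $2/3$ can always be eliminated ([15, Theorem 13], case $n=1$), so the only undecided values are those in $(1/2,2/3]$. We also do not know whether intermediate rates occur when $\mu\succ\nu$, or whether the zero–one law holds for every computable measure $\nu$ whose null sets are all measurable.

## References

1. N. Alon, I. Dinur, E. Friedgut, and B. Sudakov. Graph products, Fourier analysis and spectral techniques. *Geometric and Functional Analysis*, 14:913–940, 2004.
2. J. Case and C. Smith. Comparison of identification criteria for machine inductive inference. *Theoretical Computer Science*, 25:193–220, 1983.
3. V. Cipriani, M. Ritter, and L. San Mauro. The tolerant learning hierarchy for c.e. sets. arXiv:2607.06694, 2026.
4. R. Freivalds and J. Vīksna. Inductive inference up to immune sets. In *AII'89*, volume 397 of *Lecture Notes in Computer Science*, pages 138–147, 1989.
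5. M. Laczkovich and I. Recław. Ideal limits of sequences of continuous functions. *Fundamenta Mathematicae*, 203:39–46, 2009.
6. C. Laflamme. Filter games and combinatorial properties of winning strategies. *Contemporary Mathematics*, 192:51–67, 1996.
7. L. Lovász. On the Shannon capacity of a graph. *IEEE Transactions on Information Theory*, 25:1–7, 1979.
8. L. Pitt. Probabilistic inductive inference. *Journal of the ACM*, 36:383–433, 1989.
9. H. Rogers. *Theory of Recursive Functions and Effective Computability.* MIT Press, 1987.
10. J. Royer. Inductive inference of approximations. *Information and Control*, 70:156–178, 1986.
11. C. Smith. The power of pluralism for automatic program synthesis. *Journal of the ACM*, 29:1144–1165, 1982.
12. C. Smith and M. Velauthapillai. On the inference of approximate programs. *Theoretical Computer Science*, 77:249–266, 1990.
13. S. Solecki. Filters and sequences. *Fundamenta Mathematicae*, 163:215–228, 2000.
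14. J. Vīksna. Probabilistic inference of approximations. In *Nonmonotonic and Inductive Logic 1991*, volume 659 of *Lecture Notes in Computer Science*, pages 323–332.
15. J. Vīksna. Probabilistic limit identification up to "small" sets. In *Algorithmic Learning Theory, ALT'96*, volume 1160 of *Lecture Notes in Computer Science*, 1996.
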